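\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\VS}{\mathcal{VS}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\tO}{\widetilde O}
\newcommand{\ket}[1]{|#1\rangle}

\title{On the Volume and the Quantum State\\ of the Perceptron Version Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sun, Roget, Di Molfetta and Kadri showed that a Gaussian hyperplane in $\R^D$ separates a dataset of margin $\gamma$ with probability $\Omega(\gamma^D)$, and proposed a quantum walk algorithm that outputs a superposition of hyperplanes. We improve on both results.

First, we determine the worst-case probability for $N$ examples. Its logarithm is given by one explicit formula, up to a constant factor for all $N,D\ge3$ and $\gamma\le1/2$, and up to a factor $1+o(1)$ outside one critical regime. In high dimension the probability is $(N\gamma^2)^{-(1+o(1))(\gamma^{-2}-1)}$, which does not decay with $D$. This settles the query complexity of the quantum version space perceptron.

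Second, we construct a quantum walk on the version space that needs no rounding. It reflects about the uniform superposition over the version space with $\tO(D\sqrt N)$ queries to the data, and it prepares that state from scratch with $\tO(D^{3/2}\sqrt N)$ queries. The margin enters only through logarithms.
\end{abstract}

\section{Introduction}

The version space of a linearly separable dataset is the set of hyperplanes that classify every example correctly. Its volume governs the cost of learning by random guessing. The uniform distribution on it is the Bayesian posterior under a uniform prior. Both appear in quantum perceptron learning: the quantum version space perceptron (QVSP) of Kapoor, Wiebe and Svore~\cite{KWS} applies Grover's search to random hyperplanes.

\subsection{Motivation and Contributions}

Sun et al.~\cite[Theorem~3]{SRDK} corrected the analysis of QVSP. They proved that a random hyperplane lies in the version space with probability $\Omega(\gamma^D)$ for fixed $D$, and $\Omega(\gamma^D/\sqrt D)$ for growing $D$. To avoid an exponential cost they proposed a cutting-plane quantum walk algorithm (QCP-QW). Its walk~\cite[Theorem~5]{SRDK} is efficient on well-rounded bodies, so the algorithm estimates a mean and a covariance matrix in every round. This leaves two questions. How small can the version space really be? Can one walk on it without rounding it?

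Our first contribution answers the first question. Put $n=\min\{N,D\}-1$, $m=\min\{n,\gamma^{-2}\}$ and
\begin{equation}\label{eq:psi}
\Psi=\frac n2\ln\Bigl[1+(\gamma^{-2}-1)\bigl(1-(1+N/m)^{-2/n}\bigr)\Bigr].
\end{equation}
Theorem~\ref{thm:volume} shows that the smallest possible probability $P$ satisfies
\[
\ln(1/P)=\Psi+O(\sqrt{m\Psi})\qquad\text{and}\qquad\ln(1/P)=\Theta(\Psi).
\]
The estimate of~\cite{SRDK} corresponds to $N=\infty$, where $e^{-\Psi}=\gamma^{D-1}$. For fixed $\gamma$, an exponentially small version space requires exponentially many examples.

Our second contribution answers the second question. Theorem~\ref{thm:reflect} gives a reflection about the uniform superposition over any version space with $\tO(D\sqrt N)$ queries.\footnote{The notation $\tO$ hides polylogarithmic factors in $N$, $D$, $1/\gamma$ and the inverse error. All other implied constants are absolute.} Theorem~\ref{thm:prepare} prepares this state with $\tO(D^{3/2}\sqrt N)$ queries. One step of our walk draws a random record of $\tO(D)$ examples. The record is designed so that the conditional law of the current point, up to a small error, depends on these examples alone.

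\subsection{Outline}

Section~\ref{sec:prelim} fixes the model and the tools. Section~\ref{sec:volume} treats the volume and Section~\ref{sec:walk} the quantum walk. Section~\ref{sec:disc} states the limitations, and Section~\ref{sec:concl} concludes. The appendix proves four lemmas about the walk.

\section{Background and Preliminaries}\label{sec:prelim}

\subsection{Perceptron and Version Space}

Throughout, $N,D\ge3$ and $0<\gamma\le1/2$. We absorb each label into its example and write $a_i=y_ix_i\in\R^D$, with $\|a_i\|=1$. Repeated examples are allowed. The dataset has margin at least $\gamma$ if some unit vector $u$ satisfies $a_i^Tu\ge\gamma$ for all $i\in[N]$. Let
\[
\VS=\{w: a_i^Tw>0\ \ \forall i\},\qquad p=\Pr_{w\sim\mathcal N(0,I)}[w\in\VS]\le\tfrac12 .
\]
We write $P=P(N,D,\gamma)$ for the infimum of $p$ over all such datasets. Let $B_R$ be the ball of radius $R$ about the origin, and $\pi_0$ the uniform distribution on $\VS\cap B_1$. For a density $\pi$, the state $\ket\pi$ has amplitudes $\sqrt{\pi(w)}$. We write $\|v\|_Q=\sqrt{v^TQv}$.

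\subsection{Quantum Perceptron Models}\label{sec:model}

The \emph{version space oracle}, used by QVSP, flips the phase of $\ket w$ if $w\in\VS$. The \emph{data oracle} maps $\ket{i}\ket{b}$ to $\ket i\ket{b\oplus a_i}$, where the examples come from a known finite set of unit vectors with binary names. This is the coherent data access assumed in~\cite{KWS,SRDK} and the row query of~\cite{AG}.

In Section~\ref{sec:walk} a query is a call to the data oracle, and operations that do not depend on the input are free. As in the continuous-space analysis of~\cite{SRDK}, a register may hold a state of $L^2(\R^D)$. The algorithms know $\gamma$.

\subsection{Known Tools}

Besides Grover's search, we use the following results.
\begin{itemize}
\item[(T1)] \emph{\v Sid\'ak's inequality}~\cite{Sidak}. For a standard Gaussian $g$ and any vectors $v_i$, we have $\Pr[|v_i^Tg|\le s\ \forall i]\ge\prod_i\Pr[|v_i^Tg|\le s]$.
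\item[(T2)] \emph{Cross-ratio isoperimetry}~\cite{LV07}. If $e,w,w',e'$ lie in this order on a chord $[e,e']$ of a convex body $K$, put
\[
d_K(w,w')=\frac{\|w-w'\|\,\|e-e'\|}{\|e-w\|\,\|w'-e'\|}.
\]
For a log-concave distribution $\pi$ on $K$ and a partition $S_1,S_2,S_3$ of $K$, we have $\pi(S_3)\ge d_K(S_1,S_2)\pi(S_1)\pi(S_2)$.
\item[(T3)] \emph{Gaussian isoperimetry}~\cite{BL}. Let the density of $\mu$ be $e^{-\|w\|_H^2/2}$ times a log-concave function. The $d$-neighbourhood of a set $S$ in the norm $\|\cdot\|_H$ has measure at least $\Phi(\Phi^{-1}(\mu(S))+d)$, where $\Phi$ is the normal distribution function.
\item[(T4)] \emph{Cheeger's inequality}~\cite{LS}. The Dirichlet form of a reversible chain of conductance $\phi$ satisfies $\mathcal E(f)=\Omega(\phi^2)\operatorname{Var}f$.
\item[(T5)] \emph{Fixed-point amplitude amplification}~\cite{GSLW}. Let $\Pi\ket\varphi=a\ket\psi$ for a projector $\Pi$ and $a\ge a_0>0$. Then $O(a_0^{-1}\log(1/\epsilon))$ controlled reflections about $\ket\varphi$ and $\Pi$ map $\ket\varphi$ to within $\epsilon$ of $\ket\psi$.
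\item[(T6)] \emph{Quantum walk reflection}~\cite{Szegedy,MNRS,GSLW}. Let $X$ be a block of a unitary, and let the spectrum of $X^\dagger X$ avoid $(1-\Delta,1-\Delta/2)$. Then $O(\Delta^{-1/2}\log(1/\epsilon))$ uses of the unitary and its inverse implement, within $\epsilon$, the controlled reflection about the spectral subspace for $[1-\Delta/2,1]$.
\end{itemize}

\section{Sharp Analysis of Version Space Sampling}\label{sec:volume}

\subsection{Review of Prior Analysis}

The proof in~\cite{SRDK} inscribes a circular cone in $\VS$, as Herbrich and Graepel~\cite{HG} did for a generalisation bound. This argument does not see the number of examples. It also bounds $p$ only from below, so it cannot show that QVSP is ever slow.

We take from convex geometry the use of (T1) for polytopes with few facets. That idea is due to Gluskin~\cite{Gluskin}; see also Ball and Pajor~\cite{BP}. Their estimates give the volume radius up to constants. To obtain the leading constant in $\ln(1/P)$ we keep the exact measure of a spherical cap, and we match it by a standard random covering argument.

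\subsection{Sharp Theorem and Proof}

Put $\kappa=\gamma^{-2}-1$, $\ell=\ln(1+N/m)\ge\ln2$, $E=\sqrt{m\Psi}$, and
\[
h(s)=1-e^{-2s/n},\qquad F(s)=\tfrac n2\ln(1+\kappa h(s)),
\]
so that $\Psi=F(\ell)$. Since $h(\ell)\ge1/n$ and $\kappa\ge3m/4$, we have $\Psi\ge m/4$. In particular $m=O(E)$ and $E=O(\Psi)$.

The function $F$ is increasing and concave, with $F(0)=0$ and $F'(s)\le\min\{\kappa,n/(2s)\}$. Hence
\begin{equation}\label{eq:slope}
|F(s)-\Psi|\le\min\{m,\Psi/\ell\}\,|s-\ell|\le E\,\frac{|s-\ell|}{\sqrt\ell}\qquad(s\ge\ln2).
\end{equation}

\begin{lemma}\label{lem:cap}
Let $t\sim\mathcal N(0,1)$ and $g\sim\mathcal N(0,I_j)$ be independent. For $a\ge0$ and $f=\frac j2\ln(1+a^2)$,
\[
\frac{c_0e^{-f}}{1+\sqrt f}\le\Pr[t>a\|g\|]\le e^{-f},
\]
where $c_0>0$ is an absolute constant. The same bounds hold for $\Pr[v^T\theta>\sqrt{h(s)}]$ with $f=(n-1)s/n$, when $v$ is a unit vector and $\theta$ is uniform on $S^{n-1}$.
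\end{lemma}

\begin{proof}
For $x\ge0$, the tail $\Pr[t>x]$ lies between $\Omega(e^{-x^2/2}/(1+x))$ and $e^{-x^2/2}$. We have $\E e^{-a^2\|g\|^2/2}=e^{-f}$. Under the law tilted by this factor, the mean of $a\|g\|$ is at most $\sqrt{ja^2/(1+a^2)}\le\sqrt{2f}$. Jensen's inequality gives the lower bound. The last claim is the case $j=n-1$, $1+a^2=e^{2s/n}$.
\end{proof}

\begin{lemma}\label{lem:large}
Every dataset satisfies $\ln(1/p)\le\Psi+O(E)$.
\end{lemma}

\begin{proof}
We may take $u$ in the span of the examples and work in $\R^{n+1}$, with $u$ as the first coordinate vector. Write $w=(t,g)$ and $a_i=(\gamma_i,\sqrt{1-\gamma_i^2}\,v_i)$, where $\gamma_i\ge\gamma$ and $\|v_i\|=1$.

For $H>0$, let $\omega$ be the uniform measure of $\{\theta\in S^{n-1}:v_i^T\theta\ge-\sqrt H\ \forall i\}$. If $g/\|g\|$ lies in this set and $t>\sqrt{\kappa H}\|g\|$, then $w\in\VS$. The two events are independent, so Lemma~\ref{lem:cap} gives
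\[
\ln(1/p)\le\ln(1/\omega)+f+O(\ln(2+f)),\qquad f=\tfrac n2\ln(1+\kappa H).
\]
It suffices to find $H$ with $\omega\ge e^{-m}/2$ and $f\le\Psi+O(E)$.

\emph{Case $\ell\ge m$.} Take $H=h(s)$ with $s=\frac n{n-1}\ln(2N)$. Lemma~\ref{lem:cap} and a union bound give $\omega\ge1/2$. The bound on $F'$ gives $f=F(s)\le F(\ln 2N)+1$. Since $0\le\ln(2N)-\ell\le\ln(2m)$, Eqn.~\eqref{eq:slope} gives $F(\ln2N)\le\Psi+E\ln(2m)/\sqrt m$.

\emph{Case $\ell<m$.} By (T1),
\[
\Pr\bigl[|v_i^Tg|\le\sqrt{2\ell}\ \ \forall i\bigr]\ge(1-e^{-\ell})^N=(1+m/N)^{-N}\ge e^{-m}.
\]
Chernoff's bound gives $\Pr[\|g\|^2\le ne^{-x}]\le\exp(-\frac n2(x-1+e^{-x}))$. As $m\le n$, this is at most $e^{-m}/2$ for some $x=O(\sqrt{m/n})$. Thus $H=2\ell e^x/n$ has $\omega\ge e^{-m}/2$. Moreover $H\le e^{x'}h(\ell)$ with $x'=x+2\ell/n=O(\sqrt{m/n})$. Therefore
\[
f-\Psi\le\min\{nx'/2,\ (e^{x'}-1)\Psi\}=O(x'\sqrt{n\Psi})=O(E).\qedhere
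\]
\end{proof}

\begin{lemma}\label{lem:small}
We have $\ln(1/P)=\Omega(m)$ and $\ln(1/P)\ge\Psi-O(E)$.
\end{lemma}

\begin{proof}
All datasets in this proof have the form $a_i=(\gamma,\sqrt{1-\gamma^2}\,v_i)$ with unit vectors $v_i$.

\emph{A simplex.} For $1\le j\le n$, let the $v_i$ be the $j+1$ normals of the regular simplex $S=\{g\in\R^j:v_i^Tg>-1\ \forall i\}$. Its volume is $j^{j/2}(j+1)^{(j+1)/2}/j!=e^{O(j)}$. A point $(t,g)$ lies in $\VS$ exactly when $t>0$ and $g\in t\kappa^{-1/2}S$. Thus, for an absolute constant $C_1\ge1$,
\begin{equation}\label{eq:simplex}
P\le(2\pi\kappa)^{-j/2}\operatorname{vol}(S)\,\E|t|^j\le(C_1\gamma\sqrt j)^j .
\end{equation}
Choosing $j=\lfloor m/(eC_1)^2\rfloor$ gives $P\le e^{-j}$. Together with $P\le1/2$, this proves the first claim.

For the second claim, put $s=\ell-\ln(C_2\Psi/m)-\ln(1+\sqrt\ell)$ with $C_2=\max\{4,2/c_0\}$. Then $s\le\ell$.

\emph{Case $s\ge\ln2$.} Draw the $v_i$ independently and uniformly from $S^{n-1}$. For a fixed direction $\theta$, Lemma~\ref{lem:cap} gives
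\[
\Pr\bigl[v_i^T\theta<-\sqrt{h(s)}\bigr]\ge\frac{c_0e^{-s}}{1+\sqrt\ell}=\frac{c_0C_2\Psi}{m+N}\ge\frac\Psi N .
\]
If $(t,g)\in\VS$, then either $t>\sqrt{\kappa h(s)}\|g\|$, or none of these $N$ events occurs for $\theta=g/\|g\|$. Hence $P\le\E p\le e^{-F(s)}+e^{-\Psi}$. By Eqn.~\eqref{eq:slope},
\[
\Psi-F(s)\le m\ln(C_2\Psi/m)+E\ln(1+\sqrt\ell)/\sqrt\ell=O(E).
\]

\emph{Case $s<\ln2$.} Now $\ell=O(\ln(2C_2\Psi/m))$, so $\Psi\le F(\ln2)+m\ell=F(\ln2)+O(E)$. Also $F(\ln2)\le\frac n2\ln(1+2/(\gamma^2n))$. If $\gamma^2n\ge1$, this is at most $m$ and the claim is trivial. Otherwise $m=n$, and Eqn.~\eqref{eq:simplex} with $j=n$ gives $\ln(1/P)\ge F(\ln2)-O(m)$.
\end{proof}

\begin{theorem}[Worst-case volume]\label{thm:volume}
For all $N,D\ge3$ and $0<\gamma\le1/2$,
\[
\bigl|\ln(1/P)-\Psi\bigr|=O(\sqrt{m\Psi})\qquad\text{and}\qquad\ln(1/P)=\Theta(\Psi).
\]
In particular, $P=e^{-(1+o(1))\Psi}$ whenever $\Psi/m\to\infty$.
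\end{theorem}

\begin{proof}
Lemmas~\ref{lem:large} and~\ref{lem:small} give the first estimate, and hence $\ln(1/P)=O(\Psi)$. If $\Psi/m$ exceeds a large constant, the first estimate also gives $\ln(1/P)\ge\Psi/2$. Otherwise use $\ln(1/P)=\Omega(m)$.
\end{proof}

\subsection{Consequences for QVSP}

The ratio $\Psi/m$ stays bounded only if $N$, $n$ and $\gamma^{-2}$ have the same order, or if $n$ and $1/\gamma$ are both bounded. Evaluating Eqn.~\eqref{eq:psi} as $D\to\infty$ gives three typical behaviours:
\[
P=\begin{cases}
\gamma^{(1+o(1))D}, & \ln N\gg D;\\[2pt]
\bigl(\gamma\sqrt{D/\ln(N/D)}\,\bigr)^{(1+o(1))D}, & N\gg D\gg\ln N\text{ and }\gamma^2D\le1;\\[2pt]
(N\gamma^2)^{-(1+o(1))(\gamma^{-2}-1)}, & \gamma^2D\gg\ln(N\gamma^2)\gg1 .
\end{cases}
\]
In the last regime, QVSP makes polynomially many queries in $N$ for each fixed margin, however large the dimension is. No other use of its oracle does better.

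\begin{corollary}
Finding a point of $\VS$ with probability $2/3$, given only the version space oracle, has worst-case quantum query complexity $\Theta(P^{-1/2})=\exp(\Psi/2+O(\sqrt{m\Psi}))$.
\end{corollary}

\begin{proof}
The upper bound is (T5) applied to the Gaussian state. For the lower bound we use the hybrid argument of~\cite{BBBV}. Take a dataset with $p\le2P$, apply a uniformly random rotation, and let $\Pi$ project onto the rotated version space. Every fixed unit vector $\varphi$ has $\E\|\Pi\varphi\|^2=p$.

Consider an algorithm with $k$ queries, and replace its oracle by the identity. Let $\varphi_0,\dots,\varphi_{k-1}$ be the states before the queries, and $\varphi_k$ the final state. With the true oracle, the success amplitude is at most $\|\Pi\varphi_k\|+2\sum_{j<k}\|\Pi\varphi_j\|$. Minkowski's inequality gives $\sqrt{2/3}\le(2k+1)\sqrt p$. As $p\le1/2$, we get $k=\Omega(p^{-1/2})$.
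\end{proof}

\section{Quantum-Enhanced Perceptron Learning without Rounding}\label{sec:walk}

We assume $N\ge D$, since otherwise all the examples can be read within the stated bounds. Call $z$ a \emph{centre} if $\|z\|\le1/2$ and $a_i^Tz\ge\gamma/4$ for all $i$. The point $u/2$ is a centre. For a centre $z$ and $\beta\ge0$, define
\[
\pi_\beta(w)\propto e^{-\beta\|w-z\|}\,\mathbf 1[w\in\VS\cap B_1].
\]

Our walk is a two-block Gibbs sampler: it draws a record of the current point and then resamples the point given the record. The proximal sampler~\cite{LST} has this form, with a Gaussian perturbation as the record. We add two known devices. One builds an ellipsoid by rank-one updates, as in the rescaled perceptron~\cite{DV} and online row sampling~\cite{CMP}. The other removes an intractable normaliser by keeping the rejected proposals of a rejection sampler~\cite{RLD}. What is new is a combination whose likelihood is log-concave and, inside a cell, depends on few examples.

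\subsection{Algorithm Construction}

Fix $0<\delta\le1/4$ and a sufficiently large absolute constant $C$. Set
\[
L=\Bigl\lceil C\ln\frac{ND}{\gamma\delta}\Bigr\rceil,\qquad T=100DL,\qquad\sigma=\frac1{8\sqrt L},\qquad\tau=\frac{\gamma\delta}{8D}.
\]
Let $K=\{w\in B_1:a_i^Tw\ge\tau\ \forall i\}$, and let $\bar\pi$ be $\pi_\beta$ conditioned on $K$.

Contracting $\VS\cap B_1$ towards $z$ by the factor $1-\delta/D$ makes every $a_i^Tw$ at least $2\tau$. It does not decrease the density of $\pi_\beta$, and it multiplies volume by at least $1-\delta$. Therefore
\begin{equation}\label{eq:slack}
\pi_\beta\{w:a_i^Tw\ge2\tau\ \ \forall i\}\ge1-\delta .
\end{equation}

\medskip\noindent\textbf{Algorithm 1: the record of a point $w\in K$.}
\begin{enumerate}
\item \emph{Ellipsoid.} Put $Q_0=I$. For $t=1,\dots,T$, define
\[
b_{t,i}=\frac{a_i}{\|a_i\|_{Q_{t-1}^{-1}}},\qquad q_{t,i}(w)=\frac1D\,e^{-b_{t,i}^Tw}\qquad(i\in[N]),
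\]
and add a blank index with $b_{t,0}=0$ and $q_{t,0}=1$. Draw $j_t\in\{0,\dots,N\}$ with probability proportional to $q_{t,j_t}(w)$. Put $Q_t=Q_{t-1}+b_{t,j_t}b_{t,j_t}^T$.
\item \emph{Reference point.} Put $Q=Q_T$ and draw $c\sim\mathcal N(w,\sigma^2Q^{-1})$. Define the cells
\[
\cC_s=\{v\in B_1:|a_i^T(v-c)|\le s\|a_i\|_{Q^{-1}}\ \ \forall i\}.
\]
Fail if $w\notin\cC_{1/2}$.
\item \emph{Rejection lists.} Put $\bar q_{t,i}=4q_{t,i}(c)$ and $W_t=\sum_{i=0}^N\bar q_{t,i}$. For each $t$, repeatedly propose an index $i$ with probability $\bar q_{t,i}/W_t$ and accept it with probability $q_{t,i}(w)/\bar q_{t,i}$. Stop at the first acceptance, and fail after $7L$ rejections. Keep only the ordered list $R_t$ of rejected indices.
\item Output the record $Z=(j_1,\dots,j_T,c,R_1,\dots,R_T)$, together with the examples that it names.
\end{enumerate}

Since $Q_{t-1}\preceq Q$, a point $w\in\cC_{1/2}$ has $|b_{t,i}^T(w-c)|\le1/2$. So every acceptance probability lies in $[1/7,1/2]$.

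The draw of $j_t$ has the denominator $\sum_iq_{t,i}(w)$. The acceptance that ends $R_t$ has probability $\sum_iq_{t,i}(w)/W_t$. These sums cancel, so the sub-probability density of the record is
\begin{equation}\label{eq:lik}
\rho(Z|w)=\mathbf 1[w\in\cC_{1/2}]\;\mathcal N(c;w,\sigma^2Q^{-1})\prod_{t=1}^T\Bigl(\frac{q_{t,j_t}(w)}{W_t}\prod_{i\in R_t}\frac{\bar q_{t,i}-q_{t,i}(w)}{W_t}\Bigr).
\end{equation}
Let $\nu(Z)=\int\bar\pi(w)\rho(Z|w)\,dw$, and let $\pi_Z$ be the conditional law of $w\sim\bar\pi$ given $Z$. For a fixed record, the numbers $W_t$ do not depend on $w$. So Eqn.~\eqref{eq:lik} shows that $\pi_Z$ is the distribution
\[
\mu_Z(w)\propto\mathbf 1_{B_1}(w)\,e^{-\beta\|w-z\|-\|w-c\|_Q^2/(2\sigma^2)}\prod_t\Bigl(q_{t,j_t}(w)\prod_{i\in R_t}(\bar q_{t,i}-q_{t,i}(w))_+\Bigr)
\]
conditioned on $K\cap\cC_{1/2}$.

The distribution $\mu_Z$ is determined by $Z$, $z$ and $\beta$, with no further queries. Each $q_{t,j_t}$ is log-linear and each $\bar q_{t,i}-q_{t,i}$ is concave. Hence (T3) applies to $\mu_Z$ with $H=Q/\sigma^2$.

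The following four lemmas are proved in Appendix~\ref{app}.

\begin{lemma}[Typical records]\label{lem:typ}
For every $w\in K$, with probability at least $1-\delta$ Algorithm~1 does not fail and the following hold:
\textup{(a)} $b_{t,j_t}^Tw\le L$ for all $t$;
\textup{(b)} $a_i^Tw\ge2\|a_i\|_{Q^{-1}}$ for all $i$;
\textup{(c)} $w\in\cC_{1/4}$.
\end{lemma}

\begin{lemma}[The other examples can be ignored]\label{lem:post}
$\int\nu(Z)\,\mu_Z(K\cap\cC_{1/2})\,dZ\ge1-O(\delta)$.
\end{lemma}

\begin{lemma}[Overlap]\label{lem:overlap}
There is $\eta=\Theta(1/(\sqrt D L^2))$ such that $d_K(w,w')\le\eta$ implies
$\int\min\{\rho(Z|w),\rho(Z|w')\}\,dZ\ge1/2$.
\end{lemma}

\begin{lemma}[Coherent records]\label{lem:impl}
The contraction $U$ given by $(U\psi)(w,Z)=\mathbf 1_K(w)\psi(w)\sqrt{\rho(Z|w)}$ can be implemented as a block of a unitary, within operator norm $\epsilon'$, with $\sqrt{ND}\operatorname{poly}(L,\log(1/\epsilon'))$ queries.
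\end{lemma}

\subsection{Computational Complexity Analysis}

\begin{theorem}[Quantum walk without rounding]\label{thm:reflect}
Let a centre $z$, a number $\beta\ge0$ and an error $0<\epsilon\le1/2$ be given. The controlled reflection about $\ket{\pi_\beta}$ can be implemented within $\epsilon$ with $\tO(D\sqrt N)$ queries. For $\beta=0$, no centre needs to be given.
\end{theorem}

\begin{proof}
Consider the following chain on $K$. Run Algorithm~1; stay put if it fails, and otherwise move to a sample of $\pi_Z$. Its kernel $J$ is reversible with respect to $\bar\pi$. Its Dirichlet form is $\mathcal E(f)=\int\nu(Z)\operatorname{Var}_{\pi_Z}(f)\,dZ$.

\emph{Conductance.} Given $S\subseteq K$, let
\[
S_1=\{w\in S:J(w,S^c)<\tfrac14\},\qquad S_2=\{w\in S^c:J(w,S)<\tfrac14\},
\]
and let $S_3$ be the rest of $K$. For all $w,w'$,
\[
J(w,S^c)+J(w',S)\ge\int\min\{\rho(Z|w),\rho(Z|w')\}\,dZ .
\]
So Lemma~\ref{lem:overlap} gives $d_K(S_1,S_2)\ge\eta$. Either $S_3$ contains half the mass of $S$ or of $S^c$, or (T2) gives $\bar\pi(S_3)\ge\eta\bar\pi(S)\bar\pi(S^c)/4$. By reversibility, the flow from $S$ to $S^c$ is at least $\bar\pi(S_3)/8$. The conductance is thus $\Omega(\eta)$. By (T4),
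\begin{equation}\label{eq:gap}
\mathcal E(f)\ge\Delta\operatorname{Var}_{\bar\pi}f,\qquad\Delta=\Theta\bigl(1/(DL^4)\bigr).
\end{equation}

\emph{Quantisation.} Let $V$ be the isometry $\ket Z\mapsto\ket{\mu_Z}\ket Z$, with an arbitrary state where $\mu_Z$ is undefined. It needs no queries. Put $X=V^\dagger U$. If $\psi=f\sqrt{\bar\pi}$ on $K$, then
\[
(X\psi)(Z)=\sqrt{\nu(Z)\,\mu_Z(K\cap\cC_{1/2})}\ \E_{\pi_Z}f .
\]
Hence $\|X\psi\|^2\le\E_{\bar\pi}|f|^2-\mathcal E(f)$. By Eqn.~\eqref{eq:gap}, this is at most $1-\Delta$ for every unit vector $\psi\perp\ket{\bar\pi}$. So the spectral subspace of $X^\dagger X$ above $1-\Delta$ has dimension at most one.

Lemma~\ref{lem:post} gives $\|X\ket{\bar\pi}\|^2\ge1-O(\delta)$. When $\delta/\Delta$ is small, $X^\dagger X$ therefore has exactly one eigenvalue above $1-\Delta$. This eigenvalue is at least $1-\Delta/2$, and its eigenvector is within $O(\sqrt{\delta/\Delta})$ of $\ket{\bar\pi}$. By Eqn.~\eqref{eq:slack}, the same holds with $\ket{\pi_\beta}$ in place of $\ket{\bar\pi}$.

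Take $\delta$ to be a sufficiently high fixed power of $\epsilon\gamma/(ND)$, and apply (T6). It uses $X$ and its inverse $\tO(\sqrt D)$ times. By Lemma~\ref{lem:impl}, each use costs $\tO(\sqrt{ND})$ queries.
\end{proof}

\begin{theorem}[State preparation]\label{thm:prepare}
For every dataset of margin at least $\gamma$, the state $\ket{\pi_0}$ can be prepared within $\epsilon$ with $\tO(D^{3/2}\sqrt N)$ queries.
\end{theorem}

\begin{proof}
We first find a centre. Start with the body $B_{1/2}$, and let $z$ be the centroid of the current body. Use Grover's search to look for an example with $a_i^Tz<\gamma/4$. If there is one, add the constraint $a_i^Tw\ge\gamma/4$ and repeat. Each cut removes at least a fraction $1/e$ of the volume~\cite{Gr}. The ball of radius $\gamma/8$ about $3u/8$ always survives. So $O(D\log(1/\gamma))$ searches suffice.

Next we anneal, following~\cite{LV06,WA}. Under the density proportional to $e^{-\beta\|w-z\|}$ on all of $\R^D$, the event $\|w-z\|\ge\gamma/4$ has probability at most $2^De^{-\beta\gamma/8}$. For a suitable $\beta=\tO(D/\gamma)$, the state of this known density is therefore within $\epsilon/2$ of $\ket{\pi_\beta}$.

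Let $I(\beta)$ be the normaliser of $\pi_\beta$. By Pr\'ekopa's theorem, the function
\[
\beta^DI(\beta)=\int e^{-\|v\|}\,\mathbf 1[z+v/\beta\in\VS\cap B_1]\,dv
\]
is log-concave in $\beta>0$. For $\beta'=\beta/(1+D^{-1/2})$ this gives
\[
\langle\pi_\beta|\pi_{\beta'}\rangle=\frac{I((\beta+\beta')/2)}{\sqrt{I(\beta)I(\beta')}}\ge\Bigl(\frac{2\sqrt{\beta\beta'}}{\beta+\beta'}\Bigr)^D\ge\Bigl(1-\frac1{4D}\Bigr)^{D/2}\ge\frac78 .
\]
After $\tO(\sqrt D)$ such steps we reach $\beta\le1/2$. Then $\langle\pi_\beta|\pi_0\rangle\ge e^{-3/8}$, because $\|w-z\|\le3/2$ on $B_1$. By (T5) and Theorem~\ref{thm:reflect}, each transition costs $\tO(D\sqrt N)$ queries. The errors add, and each can be made polynomially small at polylogarithmic cost.
\end{proof}

Theorem~\ref{thm:reflect} also gives an analogue of the update in~\cite[Theorem~5]{SRDK}. Suppose that a new example leaves a constant fraction of the version space. By (T5), the old state can be converted to the new one with $\tO(D\sqrt N)$ queries. No mean or covariance has to be estimated.

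\subsection{Comparison of Algorithms}

Table~\ref{tab} lists ways to obtain $\ket{\pi_0}$. The output of QCP-QW is uniform over its last cutting-plane body, which need not equal the version space. For a like-for-like comparison, the second row runs its walk and its rounding on the version space itself. This takes $\tO(D)$ rounds of $\tO(D^{5/2})$ steps, with one Grover search for each membership test.

\begin{table}[ht]
\centering
\caption{Queries to the data oracle}\label{tab}
\begin{tabular}{lll}
\toprule
Method & Reflection about $\ket{\pi_0}$ & Preparation of $\ket{\pi_0}$\\
\midrule
QVSP~\cite{KWS,Liao}, by Theorem~\ref{thm:volume} & $e^{\Theta(\Psi)}\sqrt N$ & $e^{\Theta(\Psi)}\sqrt N$\\
Hit-and-run walk~\cite{Chak,SRDK} & $\tO(D^{3/2}\sqrt N)$, rounded body, warm states & $\tO(D^{7/2}\sqrt N)$\\
Theorems~\ref{thm:reflect} and~\ref{thm:prepare} & $\tO(D\sqrt N)$, any version space & $\tO(D^{3/2}\sqrt N)$\\
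\bottomrule
\end{tabular}
\end{table}

Recent work improves on hit-and-run and on rounding for general convex bodies~\cite{CAG,Zhang,LPST}. The mixing of those walks still depends on the position of the body, and we claim no advantage over them when the body is already isotropic. Dikin walks~\cite{KN,LLV} need no rounding, but they form a barrier from all $N$ constraints at each step. Apers and Gribling~\cite{AG} approximate the Hessian of such a barrier with $\tO(\sqrt{ND})$ queries. Our record has the same cost and also carries the conditional law needed for a full Gibbs step. We know of no published bound that matches the last row for arbitrary version spaces.

\section{Discussion}\label{sec:disc}

\subsection{The Complexity Standpoint}

Theorem~\ref{thm:volume} does not give the leading constant when $N$, $n$ and $\gamma^{-2}$ have the same order. We also do not prove that Theorems~\ref{thm:reflect} and~\ref{thm:prepare} are optimal in $D$. They concern the whole posterior. A single separator is already found by cutting planes with $\tO(D\sqrt N)$ queries~\cite{AG}, and we do not improve that bound.

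\subsection{Practical Limitations}

We count accesses to the dataset. The accounting of~\cite{SRDK} also charges for evaluations on stored examples, which are free here. In particular, the isometry $V$ prepares an explicit log-concave state in dimension $D$, and we make no claim about its gate count. All operations are assumed to be noiseless.

\section{Conclusion and Outlook}\label{sec:concl}

Eqn.~\eqref{eq:psi} describes the smallest possible version space, and with it the best possible use of the version space oracle. With access to the examples, the uniform superposition over the version space can be prepared without rounding. The spectral gap of the walk and the length of the annealing schedule each cost a factor $\sqrt D$. Whether either factor can be removed remains open.

\appendix
\section{Analysis of the Record}\label{app}

\subsection{Proof of Lemma~\ref{lem:typ}}

The blank has weight one, so index $i$ is drawn with probability at most $q_{t,i}(w)$. Hence (a) fails with probability at most $TNe^{-L}$.

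Suppose that (a) holds. Since $a_i^Tw\ge\tau$, every selected vector has $\|b_{t,j_t}\|\le L/\tau$. Thus $\|Q\|\le1+TL^2/\tau^2\le2^L$. Each non-blank draw doubles the determinant, so there are at most $DL$ of them. At least $99DL$ draws are therefore blank.

Suppose also that (b) fails for an index $i$. The width $\|a_i\|_{Q_t^{-1}}$ never increases, so $b_{t,i}^Tw<2$ for all $t$. Each selection of $i$ divides this width by $\sqrt2$. As $2^{-L/2}\le\tau/2$, the index $i$ was selected fewer than $L$ times.

As long as $b_{t,i}^Tw<2$, a draw that lands in $\{0,i\}$ equals $i$ with conditional probability at least $1/(e^2D+1)\ge1/(9D)$. Consider the first $99DL$ such draws. The event that (a) holds and (b) fails for $i$ has probability at most
\[
\Pr[\operatorname{Bin}(99DL,1/(9D))<L]\le e^{-L}.
\]

Given $Q$, the variable $a_i^T(w-c)$ is a centred Gaussian of standard deviation $\sigma\|a_i\|_{Q^{-1}}$. So (c) fails with probability at most $Ne^{-2L}$. Step~3 fails with probability at most $T(6/7)^{7L}\le Te^{-L}$. For large $C$, all these probabilities sum to at most $\delta$.\qed

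\subsection{Proof of Lemma~\ref{lem:post}}

Draw $w\sim\bar\pi$ and its record. By Eqn.~\eqref{eq:slack} and Lemma~\ref{lem:typ}, with probability $1-O(\delta)$ the run succeeds, (b) and (c) hold, and $a_i^Tw\ge2\tau$ for all $i$. On this event every $v\in\cC_{1/2}$ satisfies
\[
a_i^Tv\ge a_i^Tw-\tfrac34\|a_i\|_{Q^{-1}}\ge\tfrac12a_i^Tw\ge\tau ,
\]
so $\cC_{1/2}\subseteq K$. By Markov's inequality, a set of records of $\nu$-measure $1-O(\delta)$ has both $\cC_{1/2}\subseteq K$ and $\pi_Z(\cC_{1/4})\ge1/2$. For such a record,
\[
\mu_Z(\cC_{1/2})\le2\mu_Z(\cC_{1/4}).
\]

In the norm of $Q/\sigma^2$, the sets $\cC_{1/4}$ and $B_1\setminus\cC_{1/2}$ are at distance at least $1/(4\sigma)=2\sqrt L$. Write $\mu_Z(\cC_{1/4})=\Phi(x)$. Then (T3) gives
\[
\Phi(x+2\sqrt L)\le\mu_Z(\cC_{1/2})\le2\Phi(x).
\]
If $x\le-1$, log-concavity of $\Phi$ gives $\Phi(x+2)/\Phi(x)\ge\Phi(1)/\Phi(-1)>2$, a contradiction. Hence $x>-1$, and $\mu_Z(\cC_{1/2})\ge\Phi(2\sqrt L-1)\ge1-\delta$.\qed

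\subsection{Proof of Lemma~\ref{lem:overlap}}

Put $d=w'-w$ and $\eta=c_1/(\sqrt DL^2)$, for a small absolute constant $c_1$. In the notation of (T2), both $\|d\|/\|e-w\|$ and $\|d\|/\|w'-e'\|$ are at most $\eta$. Each $a_i^Tv$ is nonnegative on the chord, whose length is at most $2$. Hence
\begin{equation}\label{eq:close}
\|d\|\le2\eta,\qquad|a_i^Td|\le\eta\min\{a_i^Tw,a_i^Tw'\}.
\end{equation}

We compare the runs of Algorithm~1 on $w$ and on $w'$. We halt either run as soon as its transcript violates (a) or (c) \emph{for the point $w$}. A transcript that satisfies (a) has
\begin{equation}\label{eq:dQ}
\|d\|_Q^2\le4\eta^2+T\eta^2L^2\le1/16 .
\end{equation}
So $w\in\cC_{1/4}$ implies $w'\in\cC_{1/2}$, and a run that has not been halted does not fail in Step~2. We bound the relative entropy of the two halted transcripts by the chain rule.

\emph{Step 1.} Fix $t$ and the past, and write $b_j=b_{t,j}$. For $v\in[w,w']$, let $\E_v$ denote expectation over the draw of $j$ at the point $v$. By Eqn.~\eqref{eq:close},
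\begin{equation}\label{eq:fisher}
\E_v(b_j^Td)^2\le\eta^2\,\E_v(b_j^Tv)^2\le\eta^2(L^2+NL^2e^{-L})\le2\eta^2L^2 .
\end{equation}
These draws form an exponential family in $v$. Their relative entropy is
\[
\int_0^1(1-s)\operatorname{Var}_{w+sd}(b_j^Td)\,ds\le\eta^2L^2 .
\]

\emph{Step 2.} The relative entropy of the two Gaussians is $\|d\|_Q^2/(2\sigma^2)=O(T\eta^2L^3)$, by Eqn.~\eqref{eq:dQ}.

\emph{Step 3.} Revealing the accepted index can only increase relative entropy. A proposal $i$ has the same law in both runs. Its two acceptance probabilities lie in $[1/7,1/2]$ and have ratio $e^{b_i^Td}$. So one proposal contributes $O\bigl(\sum_i(\bar q_{t,i}/W_t)(b_i^Td)^2\bigr)$. The proposal law is at most $7/2$ times the law of $j_t$ at $w$. By Eqn.~\eqref{eq:fisher}, the contribution is $O(\eta^2L^2)$. There are at most $7LT$ proposals.

The total is $O(T\eta^2L^3)=O(c_1^2)$. For small $c_1$, Pinsker's inequality bounds the total variation distance by $1/4$. By Lemma~\ref{lem:typ}, the run on $w$ completes without halting or failing with probability at least $3/4$. On such transcripts the two densities are $\rho(Z|w)$ and $\rho(Z|w')$. Their minimum therefore integrates to at least $1/2$.\qed

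\subsection{Proof of Lemma~\ref{lem:impl}}

We use quantum rejection sampling~\cite{ORR} in the following form. Let $\omega_0\ge1$ be known, and let each $\omega_i\in[0,7/D]$ be computable from $a_i$. Prepare the known superposition with weights $(\omega_0,7/D,\dots,7/D)$. Flag each $i\ge1$ with amplitude $\sqrt{D\omega_i/7}$, and always flag $0$. The flagged component is proportional to $\sum_i\sqrt{\omega_i}\ket i$, and its norm is at least $(1+7N/D)^{-1/2}$. By (T5), we obtain this normalised state within $\epsilon''$ with $O(\sqrt{N/D}\log(1/\epsilon''))$ queries. The work registers are left clean, and the error bound is uniform over the values of any control registers.

We now run Algorithm~1 coherently. The tests $w\in K$ and $w\in\cC_{1/2}$ are Grover searches, whose work registers we uncompute. Each $j_t$ is prepared with the weights $q_{t,i}(w)\le1/D$, and one more query loads its example. The matrices $Q_t$ and the Gaussian state for $c$ then need no queries.

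For a proposal in Step~3, use the weights $\bar q_{t,i}\le7q_{t,i}(w)$, and rotate an acceptance qubit by the amplitude $\sqrt{q_{t,i}(w)/\bar q_{t,i}}$. Conditioned on acceptance, the index register is in the normalised state proportional to $\sum_i\sqrt{q_{t,i}(w)}\ket i$. This is the state used for $j_t$, so the inverse of that preparation erases it. Conditioned on rejection, we load the example. We reserve $7L$ positions for each list and leave those after the acceptance empty.

No information other than $w$ and $Z$ remains on the branch where nothing fails, so this branch implements $U$. We have used $O(TL)$ state preparations and $O(1)$ Grover searches. Taking $\epsilon''=\Theta(\epsilon'/(TL))$ gives the stated cost.\qed

\end{document}
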